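\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Cautiously Adaptive Optimistic Hedge Revisited:\\
Constant Regret from a Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{haluo} recently proved that Cautiously Adaptive Optimistic Hedge (CAOH) has
individual regret $O(\sqrt n\log d)$ at every horizon in general-sum games with $n$ players
and at most $d$ actions each. Their proof is a chain of twenty lemmas, built around an
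interpolation inequality for variances under time-varying strategies. We give a short proof
that uses no variances. It rests on one extrapolation estimate, valid for the joint strategy of
any set of players. We apply it to a player and to that player's opponents, and the product
rule for the player's loss, viewed as a fixed bilinear form, then bounds the prediction error.
The algorithm and its parameters are unchanged, only textbook inequalities are cited, and the
bound improves from $5120\sqrt n\log d$ to $256\sqrt n\log d$.
\end{abstract}

\section{Introduction}

When the players of a repeated game all have small external regret, their average joint play is
an approximate coarse correlated equilibrium~\citep{cbl}. An adversary can force regret of
order $\sqrt T$ in $T$ rounds. Opponents who are themselves learning are easier to predict, and
optimistic algorithms turn this predictability into smaller regret~\citep{rs,sals,dfg}.

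For Optimistic Hedge, the choice of step size matters greatly. With a constant step size, the
regret can be exponential in the numbers of players and actions~\citep{dagan}. With the
closed-form adaptive step sizes of \emph{Cautiously Adaptive Optimistic Hedge} (CAOH), it is
$O(\sqrt n\log d)$ at every horizon~\citep{haluo}. The algorithm fits in a few lines, but its
analysis takes a section and four appendices. Much of that work arises because losses are
measured by their variance under the current strategy. This seminorm moves with both the
strategy and the step size, and each movement has to be paid for. We are led to ask:
\begin{center}
\itshape Can the regret of CAOH be bounded without tracking a moving norm?
\end{center}

\paragraph{Contributions.}
We show that it can, and prove the main theorem of \citet{haluo} in full with a constant twenty
times smaller. Three changes make the proof short.
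\begin{itemize}
\item First, we sum by parts against the player's loss function, a bilinear form that does not
depend on time. This removes the comparisons between KL divergences and variances, the strategy
movement bound, and the perturbation bound for covariances.
\item Second, one lemma controls both arguments of this form. It says that every set of players
nearly extrapolates its joint strategy along a straight line (Lemma~\ref{lem:extrapolation}).
\item Finally, we charge all error terms to one nonnegative quantity per player and round, which
we call the \emph{energy}. The step sizes then need only a pointwise bound
(Lemma~\ref{lem:stability}).
\end{itemize}

\section{Related work}

\paragraph{Optimistic Hedge.}
\citet{sals} introduced Regret bounded by Variation in Utilities (RVU) inequalities and obtained
individual regret of order $T^{1/4}$. \citet{dfg} reached polylogarithmic regret by bounding the
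variances of loss differences by those of the losses. Logarithmic and horizon-independent
bounds followed~\citep{halog,hahorizon}. \citet{dagan} simplified the proof of the logarithmic
bound and proved the exponential lower bound mentioned above. These results concern constant
step sizes.

\paragraph{Cautious optimism and constant regret.}
Slowing down a player whose regret is very negative is the idea behind cautious
optimism~\citep{spf}. Constant regret was first obtained with higher-order
predictions~\citep{lfo,alm}. \citet{morm} obtained $O(\sqrt n\log d)$ with Multiplicatively
Optimistic Regret Matching. That algorithm uses a specially designed potential in place of
softmax, and its guarantee does not cover CAOH.

\paragraph{The original analysis of CAOH.}
To our knowledge, the only earlier proof of the theorem is that of \citet{haluo};
Table~\ref{tab:comparison} compares it with ours. We keep their outer scheme, which combines an
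RVU inequality for a bounded function of soft regret with a bound on the prediction error. We
also use their auxiliary strategies $p,q,r$ and two of their calculations, both reproved here:
the decomposition of the soft regret increment (their Lemmas~A.1 and~C.1), and the
geometric-mean relation among $p,q,r$ with its $\chi^2$ estimate (their Lemma~D.4). They too sum
by parts, but against a time-varying covariance (their Lemma~D.3). The main new step is to apply
the geometric-mean relation to the player's \emph{own} strategy as well as to the opponents'.
This is what lets us dispense with the covariance.

\paragraph{Related techniques.}
We obtain the factor $\sqrt n$ from additivity of KL over product distributions, as \citet{morm}
and \citet{haluo} do from subadditivity of squared Hellinger distance. Viewing an optimistic
step as an approximate implicit step is familiar from saddle-point optimization~\citep{mop}.
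Potentials with bilinear cross terms also appear in the study of zero-sum games; see, for
example, \citet{hs}.

\begin{table}[t]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column are those of \citet{haluo}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.25\linewidth}
>{\raggedright\arraybackslash}p{0.39\linewidth}
>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
Task & \citet{haluo} & This work\\
\midrule
Bound step size changes & A pointwise bound and two summed bounds (B.2, 4.6)
 & A pointwise bound (\ref{lem:stability})\\
Bound their effect on play & Variance of log-probabilities (A.5)
 & Entropy at most $\log d$ (\ref{lem:softmax})\\
Pass from KL to variance & Two-sided comparisons (A.2, D.1) & Not needed\\
Track the moving norm & Movement and covariance bounds (D.2, D.3) & Not needed\\
Bound the prediction error & Interpolation and second differences of losses
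 (A.4, D.4, 4.7, 4.8, 4.4)
 & Extrapolation and product rule (\ref{lem:extrapolation}, \ref{lem:prediction})\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup, algorithm, and main result}

\subsection{Setup and notation}

There are $n$ players. Player $i$ has action set $[d_i]=\{1,\dots,d_i\}$ and loss function
$\ell_i:\prod_j[d_j]\to[0,1]$, and $d=\max_i d_i$. In round $t\ge1$, each player $i$ picks a
distribution $x_i^t$ on $[d_i]$. It then sees the vector $\ell_i^t\in[0,1]^{d_i}$ with entries
\[
 \ell_{i,a}^t=\sum_{a_{-i}}\ell_i(a,a_{-i})\prod_{j\ne i}x_{j,a_j}^t .
\]
Write $L_i^t=\sum_{s\le t}\ell_i^s$. The external regret of player $i$ is
$R_i^T=\sum_{t\le T}\ip{x_i^t}{\ell_i^t}-\min_aL_{i,a}^T$. Logarithms are natural,
$\KL(x\|y)=\sum_ax_a\log(x_a/y_a)$, and $\softmax(z)$ is the distribution proportional to
$(e^{z_a})_a$. Products, ratios, roots, logarithms and inequalities of vectors are
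coordinatewise.

\subsection{Cautiously Adaptive Optimistic Hedge}

Fix a base inverse step size $\beta>0$. For $s\in\R$, $L\in\R^m$ and $b>0$, let
\[
 \Lambda=16(1+\log d),\qquad h(s)=\sqrt{\beta^2+(s/\Lambda)^2},\qquad
 G(L,b)=b\log\Bigl(\frac1m\sum_{a=1}^me^{-L_a/b}\Bigr).
\]
CAOH \citep[Algorithm~1]{haluo} starts from $L_i^0=\ell_i^0=0$ and $\hat R_i^0=0$. In round
$t\ge1$, its inverse step size, strategy and \emph{soft regret} are
\begin{equation}\label{eq:caoh}
 \beta_i^t=h(\hat R_i^{t-1}),\qquad
 x_i^t=\softmax\Bigl(-\frac{L_i^{t-1}+\ell_i^{t-1}}{\beta_i^t}\Bigr),\qquad
 \hat R_i^t=\sum_{s=1}^t\ip{x_i^s}{\ell_i^s}+G(L_i^t,\beta_i^t).
\end{equation}
We put $\beta_i^0=\beta$, so that the last formula also holds at $t=0$. Note that
$\beta_i^1=\beta\le\beta_i^t$, and that $h$ is $1/\Lambda$-Lipschitz.

\subsection{Main result}

\begin{theorem}[Constant regret under self-play]\label{thm:main}
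Suppose all players run CAOH with the same $\beta\ge128\sqrt n$. Then, for all players $i$ and
all $T\ge1$,
\[
 R_i^T\le2\beta\log d .
\]
In particular, $\beta=128\sqrt n$ gives $R_i^T\le256\sqrt n\log d$.
\end{theorem}

\noindent This contains Theorem~3.1 of \citet{haluo}, which gives $5120\sqrt n\log d$ for
$\beta=128\sqrt n$.

\section{Analysis}

This section contains the proof, except for three textbook facts (F1)--(F3) and a short
derivative computation (Lemma~\ref{lem:softmax}), which are in Appendix~\ref{app:basic}. If
$d=1$, all regrets vanish. We therefore take $d\ge2$, so that $16\log d\le\Lambda\le40\log d$.
In all lemmas of this section, every player follows \eqref{eq:caoh} for all $t\ge1$ with a common
$\beta\ge128$, and $T\ge1$ is fixed.

\subsection{From external regret to prediction error and energy}

We compare the played strategy with the Hedge strategies before and after the current loss,
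\[
 q_i^t=\softmax(-L_i^{t-1}/\beta_i^t),\qquad p_i^t=\softmax(-L_i^t/\beta_i^t).
\]
Define the \emph{prediction error} $e_i^t$, the step size term $\tau_i^t$, and the
\emph{energy} $k_i^t$ by
\[
 e_i^t=\KL(x_i^t\|p_i^t),\qquad
 \tau_i^t=\frac{|\beta_i^t-\beta_i^{t-1}|}{\beta_i^t}\log d,\qquad
 k_i^t=e_i^t+\KL(x_i^t\|q_i^t)+\tau_i^t .
\]
Their totals are
\[
 P_i=\sum_{t=1}^Te_i^t,\qquad K_i=\sum_{t=1}^T\frac{\beta}{\beta_i^t}\,k_i^t,\qquad
 P=\max_iP_i,\qquad K=\max_iK_i .
\]
The first lemma says that the energy is small and controls the next change of step size.

\begin{lemma}[Stability]\label{lem:stability}
For every player $i$ and every $t\ge1$,
\begin{equation}\label{eq:stability}
 k_i^t\le\frac1{(\beta_i^t)^2},\qquad
 \frac{|\beta_i^{t+1}-\beta_i^t|}{\min\{\beta_i^t,\beta_i^{t+1}\}}
 \le\frac{k_i^t}{15\log d}\le\frac1{100}.
\end{equation}
\end{lemma}

The other two lemmas bound energy and prediction error in terms of each other. The first of
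them is an RVU inequality for the angle $\theta_i^t=\arctan\bigl(\hat R_i^t/(\beta\Lambda)\bigr)$,
which is bounded below however negative the soft regret becomes. (The potential of
\citet{haluo} is $\Lambda\sin\theta_i^t$.)

\begin{lemma}[RVU inequality for the angle]\label{lem:rvu}
Every player $i$ satisfies $\Lambda\theta_i^T\le2P_i-\frac45K_i$.
\end{lemma}

\begin{lemma}[Energy controls prediction error]\label{lem:prediction}
We have $\beta^2P\le6+54nK$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\theta_i^T>-\pi/2$, Lemma~\ref{lem:rvu} gives $K\le3P+2\Lambda$. Since
$\beta^2\ge300\cdot54n$, Lemma~\ref{lem:prediction} gives $300P\le1+K$. Hence
$297P\le1+2\Lambda\le\frac{33}{16}\Lambda$, that is, $P\le\Lambda/144$. A second use of
Lemma~\ref{lem:rvu} gives $\theta_i^T\le1/72$, and so
$\hat R_i^T\le\beta\Lambda/64\le\frac58\beta\log d$.

Keeping only a best action in the sum defining $G$ shows that
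$R_i^T\le\hat R_i^T+\beta_i^T\log d$. By \eqref{eq:stability},
$\beta_i^T\le1.01\,h(\hat R_i^T)\le1.01(\beta+|\hat R_i^T|/\Lambda)$. As $s\mapsto s+|s|/15$ is
increasing,
\[
 R_i^T\le\hat R_i^T+\tfrac1{15}|\hat R_i^T|+1.01\,\beta\log d
 \le\bigl(\tfrac{16}{15}\cdot\tfrac58+1.01\bigr)\beta\log d\le2\beta\log d.\qedhere
\]
\end{proof}

\noindent Section~\ref{sec:rvu} proves Lemmas~\ref{lem:stability} and~\ref{lem:rvu}, and
Section~\ref{sec:prediction} proves Lemma~\ref{lem:prediction}.

\subsection{RVU inequality for the angle}\label{sec:rvu}

Fix a player $i$, and write $b_t=\beta_i^t$ and $\sigma_t=(\hat R_i^t-\hat R_i^{t-1})/b_t$. The
definitions of $p_i^t$ and $q_i^t$ give
\[
 b_t\bigl[e_i^t-\KL(x_i^t\|q_i^t)\bigr]=b_t\ip{x_i^t}{\log(q_i^t/p_i^t)}
 =\ip{x_i^t}{\ell_i^t}+G(L_i^t,b_t)-G(L_i^{t-1},b_t).
\]
This differs from $b_t\sigma_t$ by $|G(L_i^{t-1},b_t)-G(L_i^{t-1},b_{t-1})|$, which is at most
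$b_t\tau_i^t$ by Lemma~\ref{lem:softmax}. Therefore
\begin{equation}\label{eq:increment}
 |\sigma_t|\le k_i^t,\qquad
 \sigma_t\le e_i^t-\KL(x_i^t\|q_i^t)+\tau_i^t=2e_i^t-k_i^t+2\tau_i^t .
\end{equation}
Since $h$ is $1/\Lambda$-Lipschitz and $h(\hat R_i^{t-1})=b_t$, the first inequality implies
\begin{equation}\label{eq:h}
 |h(s)/b_t-1|\le k_i^t/\Lambda
 \qquad\text{for all $s$ between $\hat R_i^{t-1}$ and $\hat R_i^t$, endpoints included.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
We have $p_i^t\propto x_i^t\exp((\ell_i^{t-1}-\ell_i^t)/b_t)$ and
$q_i^t\propto x_i^t\exp(\ell_i^{t-1}/b_t)$. Hoeffding's lemma (F1) thus gives
$k_i^t\le(\frac12+\frac18)b_t^{-2}+\tau_i^t$ for every $t$. As $\tau_i^1=0$, the first claim
holds at $t=1$.

Suppose it holds at $t$, so that $k_i^t\le128^{-2}$. Taking $s=\hat R_i^t$ in \eqref{eq:h} gives
$|b_{t+1}-b_t|\le b_tk_i^t/(16\log d)$, and in particular $b_{t+1}\ge\frac{15}{16}b_t$. The
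second claim at $t$ follows. It gives
$\tau_i^{t+1}\le k_i^t/15\le\frac{1.01^2}{15}b_{t+1}^{-2}\le\frac38b_{t+1}^{-2}$, which proves
the first claim at $t+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rvu}]
The derivative of $s\mapsto\Lambda\arctan(s/(\beta\Lambda))$ is $\beta/h(s)^2$. By the mean
value theorem, for some $s$ as in \eqref{eq:h},
\[
 \Lambda(\theta_i^t-\theta_i^{t-1})=\frac\beta{b_t}\Bigl(\frac{b_t}{h(s)}\Bigr)^2\sigma_t
 \le\frac\beta{b_t}\bigl(\sigma_t+0.03|\sigma_t|\bigr)
 \le2e_i^t+\frac\beta{b_t}\bigl(2\tau_i^t-0.97k_i^t\bigr).
\]
The first inequality uses $k_i^t/\Lambda\le1/100$, and the second uses \eqref{eq:increment} and
$\beta\le b_t$. We have $\theta_i^0=\tau_i^1=0$, and \eqref{eq:stability} gives
$\tau_i^{t+1}/b_{t+1}\le k_i^t/(14b_t)$. Summing over $t\le T$ yields
$\Lambda\theta_i^T\le2P_i-(0.97-\frac17)K_i\le2P_i-\frac45K_i$.
\end{proof}

\subsection{Prediction error bound via the product rule}\label{sec:prediction}

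For a set $J$ of players, let $x_J^t=\bigotimes_{j\in J}x_j^t$ be their joint strategy, and
define $p_J^t$ and $q_J^t$ in the same way. (An empty product is the distribution on one point.)
Let $e_J^t=\sum_{j\in J}e_j^t$ and $k_J^t=\sum_{j\in J}k_j^t$. The subscript $-i$ stands for
$J=[n]\setminus\{i\}$. Set
\[
 u_J^t=x_J^t-q_J^t,\qquad w_J^t=p_J^t-x_J^t .
\]
Thus $u_J^t$ is the correction made by optimism, and $w_J^t$ is the correction that was still
missing. Pinsker's inequality (F2) and additivity of KL (F3) give
\begin{equation}\label{eq:pinsker}
 \norm{u_J^t}_1\le\sqrt{2k_J^t},\qquad \norm{w_J^t}_1\le\sqrt{2e_J^t}\le\sqrt{2k_J^t}.
\end{equation}
The next lemma shows that $w_J^t$ is the increment of $u_J^t$, up to an error of the order of
the energy.

\begin{lemma}[Extrapolation]\label{lem:extrapolation}
For every $J\subseteq[n]$ and every $t\ge1$,
\[
 \norm{q_J^{t+1}-p_J^t}_1\le k_J^t,\qquad
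 \norm{u_J^{t+1}-u_J^t-w_J^t}_1\le19k_J^t .
\]
\end{lemma}

\begin{proof}
Let $r_j^t=\softmax(-(L_j^t+\ell_j^t)/\beta_j^t)$ and $r_J^t=\bigotimes_{j\in J}r_j^t$. Then
\[
 u_J^{t+1}-u_J^t-w_J^t=(q_J^t-2p_J^t+r_J^t)+(x_J^{t+1}-r_J^t)-(q_J^{t+1}-p_J^t).
\]
Replacing $\beta_j^t$ by $\beta_j^{t+1}$ turns $r_j^t$ into $x_j^{t+1}$ and $p_j^t$ into
$q_j^{t+1}$. By Lemma~\ref{lem:softmax}, \eqref{eq:stability} and (F3), each of the last two
brackets has $\ell_1$ norm at most $k_J^t/2$. It remains to bound the norm of the first bracket
by $18k_J^t$. We drop the superscript $t$ on strategies and energies.

Since $L_j^t+\ell_j^t=2L_j^t-L_j^{t-1}$, we have $r_j=p_j^2/(Z_jq_j)$, where
$Z_j=\sum_ap_{j,a}^2/q_{j,a}$. The inequality $s-1\ge\log s$ gives
\[
 (q_J-p_J)+(r_J-p_J)\ge p_J\log\frac{q_Jr_J}{p_J^2}=-p_J\sum_{j\in J}\log Z_j
 \ge-p_J\sum_{j\in J}(Z_j-1).
\]
Losses lie in $[0,1]$, so $p_j/q_j\le e^{1/\beta}$ and $(1+\sqrt{p_j/q_j})^2\le\frac92$. Hence,
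by (F2),
\[
 Z_j-1=\sum_a\frac{(p_{j,a}-q_{j,a})^2}{q_{j,a}}
 \le\frac92\norm{\sqrt{p_j}-\sqrt{q_j}}_2^2
 \le9\norm{\sqrt{x_j}-\sqrt{p_j}}_2^2+9\norm{\sqrt{x_j}-\sqrt{q_j}}_2^2\le9k_j .
\]
The negative part of $q_J-2p_J+r_J$ therefore has mass at most $9k_J$. The entries of this
vector sum to zero, so its $\ell_1$ norm is at most $18k_J$.
\end{proof}

It helps to think of $u$ as a velocity and $w$ as an acceleration. The prediction error of
player $i$ pairs its own acceleration with its opponents' velocity, with weight $1/\beta_i^t$.
This is the wrong weight, since $K$ controls the velocity of player $j$ only after weighting by
$1/\beta_j^t$. The product rule exchanges the two roles. It leaves the player's own velocity,
which carries the right weight, and the opponents' acceleration, which $P$ controls without any
weight.

\begin{proof}[Proof of Lemma~\ref{lem:prediction}]
Fix $i$ with $P_i=P$ and write $b_t=\beta_i^t$. For real vectors $y$ on $[d_i]$ and $Y$ on
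$\prod_{j\ne i}[d_j]$, define the bilinear form
\[
 M(y,Y)=\sum_{a,a_{-i}}\bigl(\ell_i(a,a_{-i})-\tfrac12\bigr)y_aY_{a_{-i}},
 \qquad\text{so that}\qquad|M(y,Y)|\le\tfrac12\norm y_1\norm Y_1 .
\]
If the entries of $y$ sum to zero, then $M(y,x_{-i}^t)=\ip y{\ell_i^t}$. Moreover,
$b_t\log(x_i^t/p_i^t)$ equals $\ell_i^t-\ell_i^{t-1}$ plus a constant vector. For $t\ge2$, adding
$b_t\KL(p_i^t\|x_i^t)\ge0$ to $b_te_i^t$ thus gives
\begin{equation}\label{eq:symmetrized}
 b_te_i^t\le b_t\ip{x_i^t-p_i^t}{\log(x_i^t/p_i^t)}=-M(w_i^t,\,x_{-i}^t-x_{-i}^{t-1}).
\end{equation}
For $t\ge1$, set
\[
 B_t=\frac{M(u_i^{t+1},u_{-i}^t)}{b_{t+1}},\qquad
 z^t=\frac{b_t}{b_{t+1}}u_i^{t+1}-u_i^t-w_i^t .
\]
For $t\ge2$ we have $b_tB_t=M(u_i^t+w_i^t+z^t,u_{-i}^t)$ and
$b_tB_{t-1}=M(u_i^t,u_{-i}^{t-1})$. Their difference is the product rule
\[
 b_t(B_t-B_{t-1})=M(w_i^t,u_{-i}^t)+M(u_i^t,\,u_{-i}^t-u_{-i}^{t-1})+M(z^t,u_{-i}^t).
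\]
Adding it to \eqref{eq:symmetrized}, we get
\begin{equation}\label{eq:product}
 b_t(e_i^t+B_t-B_{t-1})\le
 M(w_i^t,\,x_{-i}^{t-1}-q_{-i}^t)+M(u_i^t,\,u_{-i}^t-u_{-i}^{t-1})+M(z^t,u_{-i}^t).
\end{equation}

Lemma~\ref{lem:extrapolation} for the opponents at round $t-1$, together with
\eqref{eq:pinsker}, gives
\[
 \norm{x_{-i}^{t-1}-q_{-i}^t}_1\le\sqrt{2e_{-i}^{t-1}}+k_{-i}^{t-1},\qquad
 \norm{u_{-i}^t-u_{-i}^{t-1}}_1\le\sqrt{2e_{-i}^{t-1}}+19k_{-i}^{t-1}.
\]
The same lemma for player $i$, together with \eqref{eq:stability}, gives
$\norm{z^t}_1\le19k_i^t+2|b_t/b_{t+1}-1|\le20k_i^t$. By \eqref{eq:pinsker} and
\eqref{eq:stability}, $\norm{w_i^t}_1$ and $\norm{u_i^t}_1$ are at most $\sqrt{2k_i^t}$, and
$\norm{u_{-i}^t}_1\le\sqrt{2(n-1)}/\beta\le n/\beta$. Inserting these bounds into
\eqref{eq:product} yields
\begin{equation}\label{eq:onestep}
 e_i^t+B_t-B_{t-1}\le
 \frac{\sqrt{k_i^t}}{b_t}\Bigl(2\sqrt{e_{-i}^{t-1}}+15\sum_{j\ne i}k_j^{t-1}\Bigr)
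 +\frac{10n\,k_i^t}{\beta b_t}.
\end{equation}

We now sum over $2\le t\le T$. For the boundary terms, $B_1=0$ because $u_{-i}^1=0$, while
$e_i^1\le1/\beta^2$ and $|B_T|\le\norm{u_i^{T+1}}_1/b_{T+1}\le\sqrt2/\beta^2$. For the other
terms, \eqref{eq:stability} and $\beta_j^t\ge\beta$ show that every player $j$ satisfies
\[
 \sum_{t=1}^T(k_j^t)^2\le\sum_{t=1}^T\frac{k_j^t}{(\beta_j^t)^2}
 \le\sum_{t=1}^T\frac{k_j^t}{\beta\beta_j^t}\le\frac K{\beta^2}.
\]
Also $\sum_{t\le T}e_{-i}^t\le nP$. By Cauchy--Schwarz and then AM--GM,
\[
 P\le\frac3{\beta^2}+\frac{2\sqrt{nKP}}\beta+\frac{(15+10)nK}{\beta^2}
 \le\frac P2+\frac{3+27nK}{\beta^2}.
\]
Rearranging completes the proof.
\end{proof}

\section{Conclusion}

The constant regret of CAOH follows from two telescoping sums. The angle of the soft regret
bounds energy by prediction error, and a bilinear pairing of the optimistic corrections bounds
prediction error by energy. The two bounds close once $\beta$ is a large enough multiple of
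$\sqrt n$. We have not tried to optimize the constants. Whether the rate $\sqrt n\log d$ is
optimal, a question left open by \citet{haluo}, is not addressed here.

\section*{AI use statement}

The proof and the text of this paper were produced by an AI model. The proof has not been
checked by a proof assistant.

\appendix
\section{Basic Lemmas}\label{app:basic}

We use the following facts about distributions with full support on finite sets. See
\citet[Appendix~A]{cbl} for (F1) and \citet[Section~2.4]{tsybakov} for (F2). In (F3), the
identity follows from the definition of KL, and the inequality follows by changing one factor at
a time.
\begin{itemize}
\item[(F1)] \emph{Hoeffding's lemma.} If $y\propto x\exp(z)$ and the entries of $z$ lie in an
interval of length $c$, then $\KL(x\|y)=\log\sum_ax_ae^{z_a-\ip xz}\le c^2/8$.
\item[(F2)] \emph{Pinsker and Hellinger bounds.} $\norm{x-y}_1^2\le2\KL(x\|y)$ and
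$\norm{\sqrt x-\sqrt y}_2^2\le\KL(x\|y)$.
\item[(F3)] \emph{Products.} If $x=\bigotimes_jx_j$ and $y=\bigotimes_jy_j$, then
$\KL(x\|y)=\sum_j\KL(x_j\|y_j)$ and $\norm{x-y}_1\le\sum_j\norm{x_j-y_j}_1$.
\end{itemize}

\begin{lemma}[Changing the step size]\label{lem:softmax}
Let $L\in\R^m$ and $y(b)=\softmax(-L/b)$. For all $b,b'>0$,
\[
 |G(L,b)-G(L,b')|\le|b-b'|\log m,\qquad
 \norm{y(b)-y(b')}_1\le\frac{2|b-b'|\log m}{\min\{b,b'\}}.
\]
\end{lemma}

\begin{proof}
The entropy of $y=y(b)$ is $H=-\sum_ay_a\log y_a=\ip yL/b+\log\sum_ae^{-L_a/b}$, and it lies in
$[0,\log m]$. Differentiating in $b$ gives
\[
 \partial_bG(L,b)=H-\log m,\qquad
 b\,\partial_by_a=y_a\,\frac{L_a-\ip yL}b=-y_a\log y_a-y_aH .
\]
Hence $|\partial_bG|\le\log m$ and $\norm{\partial_by}_1\le2H/b\le2(\log m)/b$. Integrating
between $b$ and $b'$ proves both claims.
\end{proof}

\end{document}
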